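# Fully-distributed proximal-point Nash equilibrium seeking with arbitrary step sizes: a characterization via convex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal-point algorithm of Bianchi, Belgioioso and Grammatico for Nash equilibrium seeking under partial-decision information. Its known convergence guarantee requires a step size below a network-dependent threshold, whereas the classical proximal-point method obeys a residual bound for all step sizes. We ask in which games this bound survives, uniformly over networks. For compact action sets, we prove that it does if and only if a single convex function decreases sufficiently along all unilateral proximal best responses. Necessity follows by showing that a network can assemble many small steps into one large step. In these games, which include non-monotone Cournot oligopolies, the algorithm converges with uncoordinated step sizes over directed, time-varying networks with delays. In strongly monotone potential games, we prove linear convergence for every step size, and we reduce the dependence on the condition number from quadratic to linear.

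## I. Introduction

In Nash equilibrium (NE) seeking under partial-decision information, each agent estimates its competitors' actions by talking to its neighbors. Such algorithms run on local data, but they are usually tuned with global data: the admissible step size depends on the whole game and on the whole network.

This is also true of the preconditioned proximal-point algorithm (PPPA) of Bianchi, Belgioioso and Grammatico [1], although proximal methods normally need no step-size bound. Yet in the experiments of [1], the PPPA still converges with a step size 100 times larger than the theory allows. This suggests a question: *in which games does the PPPA have a guarantee that depends on neither the step size nor the network?*

*Literature review:* The analysis in [1] builds on the restricted monotonicity used in [2], [3]. Later works cover coupling constraints [4], time-varying graphs [5], directed graphs [6] and extrapolation [7], [8]. Their fixed-step guarantees require a form of monotonicity and a small step size. In continuous time, adaptive gains can replace global tuning [9], and a limited lack of monotonicity can be tolerated [10].

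Monderer and Shapley [11] proved that a finite game has only finite improvement paths exactly when it has a generalized ordinal potential. Our main theorem is a counterpart for agents that average their estimates. Potentials have also been used for asynchronous best responses [12] and for learning with delayed information [13].

The closest algorithmic result is due to Fullmer and Morse [14], who alternate averaging with local paracontractions. After a change of coordinates, their theorem covers the PPPA in unconstrained games with a strongly convex quadratic potential. It does not apply in general: paracontractions have convex fixed-point sets, while best-response graphs need not be convex.

*Contribution:* To our knowledge, the question above has not been considered before. Our results are as follows.

- We characterize the games in which the PPPA has a network-independent residual bound, and we identify the best constant. In particular, if the bound holds for arbitrarily small step sizes, it holds for all step sizes (§IV-A).
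- In these games, we prove convergence without monotonicity or tuning, over row-stochastic time-varying networks with delays (§IV-B).
- In strongly monotone potential games, we prove a linear rate for every step size. It improves the order of the bound in [1] by a factor of the condition number, and it explains the experiment mentioned above (§IV-B–§VI).

*Basic notation:* $\|\cdot\|$ is the Euclidean norm, $\mathrm N_S$ is the normal cone of a set $S$, and $\mathrm{col}$ stacks vectors. A *mixing matrix* is a nonnegative matrix whose rows sum to one.

## II. Mathematical background

Each player $i\in\mathcal I=\{1,\dots,N\}$ picks $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ and pays $J_i(x_i,x_{-i})$. Let $\Omega=\prod_i\Omega_i\subseteq\mathbb R^n$, $F_i=\nabla_{x_i}J_i$ and $F=\mathrm{col}((F_i)_{i\in\mathcal I})$.

**Standing Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex. On $\Omega$, each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$. The mapping $F$ is $\theta_0$-Lipschitz on $\Omega$. □

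A NE is then a point $x^*\in\Omega$ with $0\in F(x^*)+\mathrm N_\Omega(x^*)$. We do not assume that $F$ is monotone.

For $\gamma>0$, the *proximal best response* $T_i^\gamma:\Omega\to\Omega$ maps $z$ to the point $y$ given by
$$
y_{-i}=z_{-i},\qquad y_i=\operatorname*{argmin}_{\xi\in\Omega_i}\Big(J_i(\xi,z_{-i})+\tfrac1{2\gamma}\|\xi-z_i\|^2\Big).
$$
Equivalently, $y_{-i}=z_{-i}$ and
$$
(z_i-y_i)/\gamma\in F_i(y)+\mathrm N_{\Omega_i}(y_i).\tag{1}
$$

**Lemma 1.** Let $z,z'\in\Omega$, $y=T_i^\gamma z$ and $y'=T_i^\gamma z'$. Then:

- (i) $\langle F_i(y),z_i-y_i\rangle\ge\|z-y\|^2/\gamma$;
- (ii) $T_i^{t\gamma}(y+t(z-y))=y$ for all $t\in(0,1]$;
- (iii) $\|y_i-y_i'\|\le\|z_i-z_i'\|+\gamma\theta_0\|z_{-i}-z'_{-i}\|$. □

*Proof.* For (i), multiply (1) by $z_i-y_i$. Item (ii) is the resolvent identity: replacing $(z,\gamma)$ by $(y+t(z-y),t\gamma)$ leaves (1) unchanged. For (iii), subtract the two instances of (1) and multiply by $y_i-y_i'$. Then use the monotonicity of $F_i(\cdot,z_{-i})+\mathrm N_{\Omega_i}$ and the Lipschitz continuity of $F$. ∎

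## III. Distributed Nash equilibrium seeking

The network has $M\ge N$ nodes. The first $N$ are the players. The others are *relays*, which only average; in the model of [1], a relay is a player with a single feasible action. Node $i$ stores an estimate $\boldsymbol x_i=\mathrm{col}((\boldsymbol x_{i,j})_{j\in\mathcal I})$ of the joint action, and player $i$ plays $x_i=\boldsymbol x_{i,i}$.

> **Algorithm 1 (PPPA).** Choose $\boldsymbol x_i^0\in\Omega$ for every node $i$. Given mixing matrices $W^k$ and step sizes $\gamma_i^k>0$, iterate
> $$
> \boldsymbol z_i^k=\tfrac12\Big(\boldsymbol x_i^k+\sum_{j=1}^Mw_{i,j}^k\boldsymbol x_j^k\Big),\qquad
> \boldsymbol x_i^{k+1}=\begin{cases}T_i^{\gamma_i^k}\boldsymbol z_i^k,&i\le N,\\ \boldsymbol z_i^k,&i>N.\end{cases}\tag{2}
> $$

For $M=N$, $W^k=W$ and $\gamma_i^k=\alpha/2$, completing the square shows that (2) is exactly [1, Alg. 1]. Unlike [1], we take the initial estimates in $\Omega$, so all estimates stay in $\Omega$. This is automatic in unconstrained games, and can otherwise be arranged by circulating the initial actions once.

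Define the *residual* $r_i^{k+1}=(\boldsymbol z_{i,i}^k-x_i^{k+1})/\gamma_i^k$. By (1),
$$
r_i^{k+1}\in F_i(\boldsymbol x_i^{k+1})+\mathrm N_{\Omega_i}(x_i^{k+1}).\tag{3}
$$
Thus the residual measures how far player $i$ is from a best response to its estimates. The *dissipation* of a run is
$$
\mathcal D=\sum_{k\ge0}\sum_{i\in\mathcal I}\gamma_i^k\|r_i^{k+1}\|^2=\sum_{k\ge0}\sum_{i\in\mathcal I}\frac{\|\boldsymbol x_i^{k+1}-\boldsymbol z_i^k\|^2}{\gamma_i^k}.
$$

For $M=N=1$, Algorithm 1 is the classical proximal-point method, and $\mathcal D\le J_1(x^0)-\inf_\Omega J_1$ for all step sizes. On a network, every node brings its own initial error. For compact $\Omega$, the corresponding guarantee is therefore
$$
\mathcal D\le CM,\tag{4}
$$
with $C$ depending only on the game. For a common constant step size $\gamma$, it gives $\min_{1\le k\le K}\|r^k\|^2\le CM/(\gamma K)$.

## IV. Convergence analysis

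We first determine when (4) holds, and then derive convergence to a NE. Proofs not given here are in the Appendix.

### A. Characterization of the games

**Definition 1.** A *convex proximal potential* is a convex function $V:\Omega\to[0,\infty)$ such that, for all $z\in\Omega$, $i\in\mathcal I$ and $\gamma>0$,
$$
V(z)-V(T_i^\gamma z)\ge\tfrac1\gamma\|z-T_i^\gamma z\|^2.\tag{5}
$$
□

The agents never need to know $V$. The next lemma gives three sources of such functions.

**Lemma 2.** A convex proximal potential exists in each of the following cases.

- (a) There is a convex differentiable $V\ge0$ on $\Omega$ with $\nabla_{x_i}V(x)=\omega_i(x)F_i(x)$ for some scalars $\omega_i(x)\ge1$. Up to scaling and a constant, this covers all convex exact or weighted potentials that are bounded below.
- (b) The game is a Cournot oligopoly: $\Omega_i=[0,\bar x_i]$ and $J_i(x)=c_i(x_i)-x_i\,p(\sum_jx_j)$, where $c_i,p$ are $C^2$ and
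$$
c_i''(\xi)>p'(s),\qquad p'(s)+\xi p''(s)<0
$$
for all $\xi\in\Omega_i$ and $s\in[0,\sum_j\bar x_j]$. In this case the NE is unique.
- (c) The actions are scalar and unconstrained, $F(x)=Ax+b$, and $a_{i,i}>\sum_{j\ne i}|a_{j,i}|$ for all $i$. □

The key to the converse is that an undirected network can make the PPPA take a step of any size $\gamma$, however small its actual step size is.

**Lemma 3.** Let $\Omega$ be compact, and fix $i\in\mathcal I$, $\gamma>0$ and $\varepsilon>0$. There is $m_0$ such that, for every $m\ge m_0$ and every common step size $h\le1/m_0$, some finite sequence of symmetric mixing matrices on $N+m$ nodes has the following property.

For any initial estimates in $\Omega$, let $z$ be the mean of the relays' initial estimates, and let $y=T_i^\gamma z$. Then the final mean of the relays' estimates is within $\varepsilon$ of $y$, and the dissipation is at least $m(\|y-z\|^2/\gamma-\varepsilon)$. □

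We can now state the main result.

**Theorem 1.** Let $\Omega$ be compact and $C\ge0$. The following are equivalent.

- (i) There is a sequence $h_\ell\downarrow0$ such that (4) holds for every $M\ge N$ and every run with symmetric mixing matrices and a common constant step size $h_\ell$.
- (ii) Inequality (4) holds for every $M\ge N$ and every run with doubly stochastic mixing matrices, whatever the step sizes $\gamma_i^k>0$.
- (iii) The game has a convex proximal potential with values in $[0,C]$. □

Hence the best constant in (4) is the least oscillation $\sup V-\inf V$ of a convex proximal potential.

**Remark 1.** Statement (i) is unchanged if every $W^k$ must have positive entries, and hence satisfy the network assumptions of [1]. Indeed, the partial sums of $\mathcal D$ depend continuously on the weights, by Lemma 1(iii). □

Lemma 3 also gives an obstruction to convergence itself.

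**Corollary 1.** Let $\Omega$ be compact. Let $T$ be a finite composition of proximal best responses, with any step sizes, in which every player appears. Suppose that a nonempty closed set $S\subseteq\Omega$ contains no NE, and that $T(S)$ lies in the interior of $S$ relative to $\Omega$.

Then, for every sufficiently small common step size, there is a periodic, jointly connected, undirected network with a run in which the relays' mean returns to $S$ in every period. This run does not converge to the set of NEs. □

*Proof.* By compactness, $S$ contains all points of $\Omega$ within some distance $\delta>0$ of $T(S)$. Concatenate the sequences given by Lemma 3 for the factors of $T$, with a common $m$. The factors are Lipschitz, so for small $\varepsilon$ an initial mean $z\in S$ is sent within $\delta$ of $Tz$, and hence into $S$. Repeat the concatenation forever. The sequences constructed in the proof of Lemma 3 link the moving player to every relay, so the network is jointly connected. ∎

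### B. Convergence for arbitrary step sizes

Once a convex proximal potential exists, neither symmetry nor double stochasticity is needed.

**Assumption 1.** There are $\underline w>0$ and an integer $B\ge1$ such that, for all $k$, the nonzero entries of $W^k$ are at least $\underline w$, and the union of the digraphs of $W^k,\dots,W^{k+B-1}$ is strongly connected. In the sum in (2), $\boldsymbol x_j^k$ may be replaced by a delayed value $\boldsymbol x_j^{k-\tau_{i,j}^k}$, where $0\le\tau_{i,j}^k\le\min\{B,k\}$. □

**Theorem 2.** Suppose that the game has a convex proximal potential with bounded sublevel sets. Let Assumption 1 hold, and let the step sizes $\gamma_i^k$ lie in any compact subset of $(0,\infty)$. Then every run is bounded, and each of its limit points has the form $\mathbf 1_M\otimes x^*$, with $x^*$ a NE. If the NE is unique, all estimates converge to it. □

Finally, we return to the setting of [1], under the additional assumption that the game has an exact potential. We also allow $\gamma=\infty$, which means exact best responses and $r^k=0$.

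**Theorem 3.** Let $F=\nabla f$, where $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with $\theta_0$-Lipschitz gradient, and let $x^*$ be the NE. Let $M=N\ge2$, and let $W^k=W$ be symmetric with a connected graph. Denote by $\lambda_2$ the smallest positive eigenvalue of $I-W$, and set $\kappa=\theta_0/\mu$. For any common step size $\gamma\in(0,\infty]$, let
$$
K=\Big\lceil\frac{96N\kappa}{\lambda_2}+\frac{8N}{\mu\gamma}\Big\rceil.
$$
Then $\Psi^k:=\sum_i\big(f(\boldsymbol x_i^k)-f(x^*)\big)$ satisfies, for all $k\ge0$,
$$
\tfrac\mu2\|\boldsymbol x^k-\mathbf 1_N\otimes x^*\|^2\le\Psi^k\le2^{-\lfloor k/K\rfloor}\Psi^0.
$$
□

## V. Discussion on the convergence rate

With $\alpha=2\gamma$, [1, Th. 2] gives the contraction factor $(1+\rho_\alpha/2)^{-1}$ for $\alpha<\alpha_{\max}$. The definitions in [1, Lem. 4] imply
$$
\rho_\alpha\le\alpha\mu/N,\qquad \alpha_{\max}\le4\mu\lambda_2/\theta_0^2.
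$$
Hence the time constant certified there is at least of order $N\kappa^2/\lambda_2$, even with the best admissible step size. The bound for the accelerated method of [7] is also quadratic in the condition number.

Theorem 3 gives $O(N\kappa/\lambda_2)$ for *every* $\alpha\ge\lambda_2/\theta_0$. In particular, this order is attained by $\alpha=\infty$, which requires no knowledge of the game constants or of the network. The earlier bounds apply to all strongly monotone games, while ours needs a potential. Example 3 below shows that some restriction on the game is unavoidable if the step size is to be free.

The case $\alpha=\infty$ also contrasts with full information. In a linear Cournot oligopoly with at least four firms, simultaneous best responses are unstable [20]. By Theorem 3, simultaneous best responses to the averaged estimates converge on every connected undirected network.

## VI. Examples: connectivity, oligopoly and two counterexamples

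**Example 1 (the connectivity problem of [1]).** The game simulated in [1, §VI] has the strongly convex exact potential
$$
f(x)=\sum_i\big(q_i\|x_i\|^2+b_i^\top x_i\big)+\tfrac1N\sum_{i<j}\|x_i-x_j\|^2,
$$
where $q_i\in[1,2]$ and the $b_i$ are the linear cost coefficients. By Theorem 3, the factor 100 used in that experiment could be replaced by any positive number.

**Example 2 (a non-monotone oligopoly).** Take six firms with linear costs, $\Omega_i=[0,2]$ and $p(s)=p_0-s-s^4$. At $x=(2,0,\dots,0)$, the Jacobian of $F$ is $33(I+\mathbf 1\mathbf 1^\top)+96e_1\mathbf 1^\top$. Its quadratic form at $(-5,2,2,2,2,2)$ equals $-90$, so $F$ is not monotone on $\Omega$. Nevertheless, Lemma 2(b) and Theorem 2 give convergence for every step size.

**Example 3 (strong monotonicity is not enough).** On $[-1,1]^2$, let
$$
J_1=\tfrac12x_1^2+2x_1x_2,\qquad J_2=\tfrac12x_2^2-2x_1x_2.
$$
This game is strongly monotone, and its NE is $0$. For $\gamma=4$, the map $T_2^\gamma T_1^\gamma T_2^\gamma T_1^\gamma$ sends all of $S=[\frac34,1]^2$ to $(1,1)$. By Corollary 1, every sufficiently small step size fails on some undirected network.

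**Example 4 (a nonconvex potential is not enough).** On $[-1,1]^2$, let $J_1=J_2=-x_1x_2$. The function $1-x_1x_2$ satisfies (5), but it is not convex. Take $M=2$, $W=\frac12\mathbf 1\mathbf 1^\top$, $\gamma\ge12$, and
$$
\boldsymbol x_1^0=(1,\tfrac17),\qquad\boldsymbol x_2^0=(-\tfrac17,-1).
$$
Then $\boldsymbol z_1^0=(\frac57,-\frac17)$ and $\boldsymbol z_2^0=(\frac17,-\frac57)$, which gives $\boldsymbol x^1=-\boldsymbol x^0$. By symmetry, the run cycles forever.

## VII. Conclusion and outlook

On compact action sets, the PPPA inherits the residual bound of the classical proximal-point method, uniformly over networks, exactly in the games with a convex proximal potential. In these games it converges without tuning and without monotonicity.

Theorem 1 characterizes the uniform bound (4). We do not claim that every game outside this class has a non-convergent run; Corollary 1 gives a sufficient condition for one. The converse also uses relays and time-varying weights. The corresponding characterization for fixed networks made of the players alone remains open.

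## Appendix

### 1) Proof of Lemma 2

(a) Let $y=T_i^\gamma z$. By convexity and Lemma 1(i),
$$
V(z)-V(y)\ge\omega_i(y)\langle F_i(y),z_i-y_i\rangle\ge\|z-y\|^2/\gamma.
$$

(b) We adapt the best-response potentials of aggregative games [18], [19]. Write $s=\sum_jx_j$. Then $F_i(x)=\phi_i(x_i,s)$, where
$$
\phi_i(\xi,s)=c_i'(\xi)-p(s)-\xi p'(s).
$$
Extend $\phi_i$ continuously to all $s\in\mathbb R$, with slope one in $s$ outside $[0,\sum_j\bar x_j]$. Each $\phi_i$ is strictly increasing in both arguments, and is $\Lambda$-Lipschitz in $s$ for a common $\Lambda$. Hence $\phi_i(\xi,\cdot)$ has a unique zero $\sigma_i(\xi)$, which is continuous and strictly decreasing in $\xi$. The function
$$
V(x)=\Lambda\Big(\tfrac12s^2-\sum_i\int_0^{x_i}\sigma_i(\xi)\,d\xi\Big)+\text{const}
$$
is strictly convex, and is nonnegative on $\Omega$ for a suitable constant.

Its partial derivative $\Lambda(s-\sigma_i(x_i))$ has the same sign as $F_i(x)$ and at least the same magnitude. So (a) applies. The sign agreement also shows that the NEs are the minimizers of $V$ on $\Omega$, which gives uniqueness.

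(c) Let $\delta=\min_i(a_{i,i}-\sum_{j\ne i}|a_{j,i}|)$, $y=T_i^\gamma z$ and $u=z_i-y_i=\gamma F_i(y)$. Since $|F_i(z)|=|F_i(y)|+a_{i,i}|u|$, we have
$$
\|F(z)\|_1-\|F(y)\|_1\ge\delta|u|,\qquad\|F(z)\|_1+\|F(y)\|_1\ge2|u|/\gamma.
$$
Multiplying these inequalities shows that the convex function $V=\|F\|_1^2/(2\delta)$ satisfies (5). ∎

### 2) Proof of Lemma 3

Let $\Delta$ be the diameter of $\Omega$. Take $m_0\ge2/\gamma$, and set $q=\gamma/h\ge2$ and $Q=\lfloor q\rfloor-1$. Nodes not mentioned below are isolated, that is, they have self-weight one.

*The sequence of matrices.* First, apply uniform weights among the relays for $\lceil\log_2m\rceil$ iterations. Each iteration preserves their mean $z$ and halves every deviation from it. Every relay is then within $\Delta/m$ of $z$.

Next, player $i$ meets the relays one at a time. A meeting with relay $j$ lasts $Q$ iterations. In iteration $t=0,\dots,Q-1$ of the meeting, set
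$$
w_{i,j}=w_{j,i}=2p_t,\qquad w_{i,i}=w_{j,j}=1-2p_t,\qquad p_t=\frac1{q-t}.
$$
The averaging in (2) then moves each of the two estimates a fraction $p_t\le\frac12$ of the way to the other. Note that $p_{Q-1}\in(\frac13,\frac12]$.

*The ideal meeting.* Suppose that the player starts at $y$ and the relay at $z$. We claim that after $t$ iterations they are at $y$ and at $z+\frac tq(y-z)$, respectively.

If this holds at time $t$, their difference is $\frac{q-t}q(y-z)$. Averaging therefore advances the relay by $(y-z)/q$ and moves the player to $y+(z-y)/q$. By Lemma 1(ii), the proximal step of size $h=\gamma/q$ returns the player exactly to $y$. This proves the claim. The relay ends within $2\Delta/q$ of $y$.

*The actual meetings.* Measure errors with respect to the ideal meeting. After $t$ iterations, let $a_t$ be the sum of the norms of the two errors in block $i$. Let $b_t$ be the corresponding sum for the remaining coordinates. Averaging increases neither sum, so Lemma 1(iii) gives
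$$
b_{t+1}\le b_t,\qquad a_{t+1}\le a_t+h\theta_0b_t.
$$
In the last iteration, both averaging coefficients are at most $\frac23$. Since $Qh\le\gamma$, each of the two final errors $e$ satisfies
$$
\|e_i\|\le\tfrac23(a_0+\gamma\theta_0b_0),\qquad\|e_{-i}\|\le\tfrac23b_0.
$$

Set $c=1+8\gamma\theta_0$ and $|e|=\|e_i\|+c\|e_{-i}\|$, so that $\|e\|\le|e|\le2c\|e\|$. Then each final error satisfies $|e|\le\frac34(a_0+cb_0)$. In the norm $|\cdot|$, it is thus at most $\frac34$ of the sum of the two initial errors.

The player's first error is at most $2c\Delta$, and each relay arrives with error at most $2c\Delta/m$. By induction, both errors at the end of meeting number $\ell$ are at most
$$
2c\Delta\big((3/4)^\ell+3/m\big).
$$
Averaging over $\ell=1,\dots,m$, the final mean of the relays is within
$$
\varepsilon_0:=12c\Delta/m+2h\Delta/\gamma
$$
of $y$.

*Dissipation.* During the meetings, averaging preserves the sum of the estimates of player $i$ and of all the relays. This sum changes only through the proximal moves of player $i$. The sum of those moves therefore has norm at least $m(\|y-z\|-\varepsilon_0)-\Delta$.

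There are $mQ\le m\gamma/h$ such moves. By the Cauchy–Schwarz inequality, the dissipation is at least
$$
\frac m\gamma\max\Big\{0,\ \|y-z\|-\varepsilon_0-\frac\Delta m\Big\}^2\ge\frac m\gamma\Big(\|y-z\|^2-2\Delta\Big(\varepsilon_0+\frac\Delta m\Big)\Big).
$$
Both claims follow for large $m_0$, uniformly in the initial estimates. ∎

### 3) Proof of Theorem 1

(iii)⇒(ii). Convexity and double stochasticity give $\sum_iV(\boldsymbol z_i^k)\le\sum_iV(\boldsymbol x_i^k)$, where the sums are over all nodes. Applying (5) and summing over $k$ gives $\mathcal D\le\sum_iV(\boldsymbol x_i^0)\le CM$.

(ii)⇒(i) is immediate.

(i)⇒(iii). We build $V$ in the manner of the required supply of a dissipative system [15]. The link between resolvents and convex Lyapunov functions goes back to [16, Ch. IV].

Call $(y,g)\in\Omega\times\mathbb R$ *attainable* if, for every $\varepsilon>0$, there is $m_0$ with the following property. For all $m\ge m_0$ and all common step sizes $h\le1/m_0$, there are initial estimates in $\Omega$ for $m$ relays and a finite sequence of symmetric mixing matrices such that, *whatever the players' initial estimates in $\Omega$*:

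- the relays' final mean is within $\varepsilon$ of $y$;
- the dissipation is at least $m(g-\varepsilon)$.

We establish four facts.

1. *Every $(y,0)$ is attainable.* Start all relays at $y$ and use the empty sequence.

2. *If $(y,g)$ is attainable, then $g\le C$.* Choose $h=h_\ell\le1/m_0$ and extend the sequence by identity matrices. By (i), $m(g-\varepsilon)\le C(N+m)$. Let $m\to\infty$ and then $\varepsilon\to0$.

3. *The attainable set is convex.* Let $(y,g)$ and $(y',g')$ be attainable, and let $t\in(0,1)$. Split the relays into groups of sizes $\lfloor tm\rfloor$ and $m-\lfloor tm\rfloor$. Run a sequence for $(y,g)$ on the first group, and then one for $(y',g')$ on the second, each with accuracy $\varepsilon/2$.

   The group not in use is isolated and does not change. The second sequence works wherever the first one leaves the players. The final mean is within $\varepsilon/2+\|y-y'\|/m$ of $ty+(1-t)y'$, and the dissipation is at least
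   $$
   m\big(tg+(1-t)g'-\varepsilon/2\big)-|g-g'|.
   $$
   For large $m$, this is the required accuracy.

4. *If $(z,g)$ is attainable and $y=T_i^\gamma z$, then $(y,\,g+\|y-z\|^2/\gamma)$ is attainable.* Run a sequence for $(z,g)$ and then the sequence of Lemma 3, both with accuracy $\varepsilon'$. The intermediate mean $\tilde z$ satisfies $\|\tilde z-z\|\le\varepsilon'$. The final mean is within $\varepsilon'$ of $T_i^\gamma\tilde z$, and the dissipation is at least
   $$
   m\big(g+\|T_i^\gamma\tilde z-\tilde z\|^2/\gamma-2\varepsilon'\big).
   $$
   Since $T_i^\gamma$ is continuous, it suffices to take $\varepsilon'$ small.

Define
$$
V(y)=C-\sup\{g:(y,g)\text{ is attainable}\}.
$$
Facts 1 and 2 give $0\le V\le C$. Fact 3 gives convexity, and fact 4 gives (5). ∎

### 4) Proof of Theorem 2

We start with a standard property of delayed averaging, in the spirit of [17]. Consider a scalar recursion
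$$
v_i^{k+1}=\tfrac12\Big(v_i^k+\sum_jw_{i,j}^kv_j^{k-\tau_{i,j}^k}\Big)+e_i^k.\tag{6}
$$
The *window at time $k$* consists of the values $v_j^t$ with $\max\{0,k-B\}\le t\le k$. For $s\ge k$, unrolling (6) expresses $v_i^s$ as a convex combination of this window, plus a combination of the $e_j^t$ with $k\le t<s$. The latter coefficients are nonnegative, and for each $t$ they sum to at most one.

Fix $j$ and $k$. Call node $i$ *informed at time $s$* if $v_j^k$ has positive weight in $v_i^s$. This weight is then at least $(\underline w/2)^{s-k}$. Node $j$ is informed at time $k$, and informed nodes stay informed.

Suppose that some nodes are uninformed at time $s$. During iterations $s+B,\dots,s+2B-1$, one of them receives a value from a node informed at time $s$, and this value is dated $s$ or later. Hence all nodes are informed at time $k+2BM$. Put $L=2BM+B$ and $\eta=(\underline w/2)^L$. Every value in the window at time $k+L$ then gives weight at least $\eta$ to $v_j^k$.

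*Vanishing moves.* Let $d_i^k=\|\boldsymbol x_i^{k+1}-\boldsymbol z_i^k\|^2/\gamma_i^k$ for players, and $d_i^k=0$ for relays. By convexity and (5), the values $v_i^k=V(\boldsymbol x_i^k)$ satisfy (6) with $e_i^k\le-d_i^k$.

The window maximum $\bar v^k\ge0$ is therefore nonincreasing, so the run is bounded. Moreover, for every $j$,
$$
\bar v^{k+1+L}\le(1-\eta)\bar v^{k+1}+\eta v_j^{k+1}\le\bar v^k-\eta d_j^k.
$$
Thus $d_j^k\to0$. By the bounds on the step sizes, $\boldsymbol x_j^{k+1}-\boldsymbol z_j^k\to0$ and $r^k\to0$.

*Consensus.* Each scalar coordinate of the estimates now satisfies (6) with $e_i^k\to0$. The difference $o^k$ between its window maximum and window minimum obeys
$$
o^{k+L}\le(1-\eta)o^k+2L\max_{i,\;k\le t<k+L}|e_i^t|.
$$
Hence $o^k\to0$, and every limit point has the form $\mathbf 1_M\otimes x^*$. Since $F$ is continuous and normal cones have closed graphs, passing to the limit in (3) shows that $x^*$ is a NE. ∎

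### 5) Proof of Theorem 3

Let $P=(I+W)/2$, with entries $p_{i,j}$, and let $\lambda=\lambda_2/2$. Write $B_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. We use the standard bounds [21, §2.1]
$$
B_f(a,b)\ge\tfrac\mu2\|a-b\|^2,\qquad B_f(a,b)\ge\tfrac1{2\theta_0}\|\nabla f(a)-\nabla f(b)\|^2.\tag{7}
$$
Set $\ell_{i,j}^k=\langle F_j(x^*),\boldsymbol x_{i,j}^k-x_j^*\rangle$, which is nonnegative because $x^*$ is a NE. Then
$$
\Psi^k=\sum_iB_f(\boldsymbol x_i^k,x^*)+\sum_{i,j}\ell_{i,j}^k.\tag{8}
$$
This proves the first inequality of the theorem.

*Step 1: descent.* Define
$$
G^k=\sum_i\big(f(\boldsymbol x_i^k)-f(\boldsymbol z_i^k)\big)=\sum_{i,j}p_{i,j}B_f(\boldsymbol x_j^k,\boldsymbol z_i^k)\ge0.
$$
By convexity and Lemma 1(i),
$$
\Psi^{k+1}\le\Psi^k-G^k-\gamma\|r^{k+1}\|^2.\tag{9}
$$
For $\gamma=\infty$, (9) holds without the last term.

Fix $k\ge1$ and omit it from the notation. Let $g_i=\nabla f(\boldsymbol x_i)$. Let $\bar x$ and $\bar g$ be the means of the $\boldsymbol x_i$ and of the $g_i$, and put
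$$
X^2=\sum_i\|\boldsymbol x_i-\bar x\|^2,\qquad Y^2=\sum_i\|g_i-\bar g\|^2.
$$
Since $0\preceq P\preceq I$, we have $I-P^2\succeq I-P$. Hence, for any vectors $v_j$ with mean $\bar v$ and any vectors $c_i$,
$$
\sum_{i,j}p_{i,j}\|v_j-c_i\|^2\ge\sum_j\|v_j\|^2-\sum_i\Big\|\sum_jp_{i,j}v_j\Big\|^2\ge\lambda\sum_j\|v_j-\bar v\|^2.
$$
Together with (7), this gives
$$
X^2\le\frac{2G}{\mu\lambda},\qquad Y^2\le\frac{2\theta_0G}\lambda.\tag{10}
$$

*Step 2: an error bound.* Let $x=\mathrm{col}((x_i)_i)$, $d=\bar x-x^*$ and $e=x-\bar x$, so that $\|e\|\le X$. Summing the strong convexity inequalities at the points $\boldsymbol x_i$ yields
$$
\Psi+\tfrac\mu2\big(N\|d\|^2+X^2\big)\le\sum_i\langle g_i,\boldsymbol x_i-x^*\rangle\le N\langle\bar g,d\rangle+XY.
$$
We split $d=(x-x^*)-e$. The vector $\mathrm{col}((F_i(\boldsymbol x_i))_i)$ is within $Y$ of $\bar g$, so (3) gives
$$
\langle\bar g,x-x^*\rangle\le(Y+\|r\|)(\|d\|+X).
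$$
Also, $\|\bar g-F(x^*)\|^2\le2\theta_0\Psi/N$ by (7) and (8). Therefore
$$
\begin{aligned}
\Psi+\tfrac\mu2\big(N\|d\|^2+X^2\big)\le{}&N(Y+\|r\|)(\|d\|+X)+\sqrt{2\theta_0N\Psi}\,X\\
&+XY-N\langle F(x^*),e\rangle.
\end{aligned}
$$
Young's inequality, $\mu\le\theta_0$ and (10) now give
$$
\begin{aligned}
\tfrac12\Psi&\le\tfrac{2N}\mu\big(Y^2+\|r\|^2\big)+\tfrac1{2\mu}Y^2+\tfrac32\theta_0NX^2-N\langle F(x^*),e\rangle\\
&\le\tfrac{8N\kappa}\lambda G+\tfrac{2N}\mu\|r\|^2-N\langle F(x^*),e\rangle.
\end{aligned}\tag{11}
$$

*Step 3: the last term telescopes.* Let $Z$ be the pseudoinverse of $I-P$, and set $\beta_{i,j}=N(Z_{j,j}-Z_{i,j})$. With $\delta_{i,j}$ the Kronecker symbol,
$$
\beta_{j,j}=0,\qquad|\beta_{i,j}|\le2N/\lambda,\qquad[(I-P)\beta]_{i,j}=1-N\delta_{i,j}.
$$
Let $H^k=\sum_{i,j}\beta_{i,j}\ell_{i,j}^k$. By (8) and (9), $|H^k|\le2N\Psi^0/\lambda$.

Proximal steps change only the entries $\ell_{j,j}$, which have weight zero in $H$. By the symmetry of $P$,
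$$
H^k-H^{k+1}=\sum_{i,j}\ell_{i,j}^k-N\sum_j\ell_{j,j}^k=-N\langle F(x^*),e^k\rangle.
$$
Summing (11) over $k=1,\dots,K$ and using (9), we obtain
$$
\sum_{k=1}^K\Psi^k\le\Big(\frac{16N\kappa}\lambda+\frac{4N}{\mu\gamma}+\frac{8N}\lambda\Big)\Psi^0\le\frac K2\Psi^0.
$$
Since $\Psi^k$ is nonincreasing, $\Psi^K\le\Psi^0/2$. Restarting the argument every $K$ iterations completes the proof. ∎
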